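# The Quantum Query Complexity of Estimating the Pearson Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the divergence between two unknown distributions is a basic task in statistics and generative modelling. We study its quantum query complexity for distributions $p,q$ on $[n]$ with $q_i\le g\,p_i$. Leadbeater, Sharrock, Coyle and Benedetti estimate the Pearson divergence to additive error $\varepsilon$ with $\widetilde O(\sqrt n\,g^2/\varepsilon^2)$ queries. We show that the complexity is $\Theta(g\sqrt{n/\varepsilon}+g^{3/2}/\varepsilon)$, with no logarithmic factors. We also determine the least possible number of queries to each of the two oracles. Finally, we extend the algorithm to all smooth $f$-divergences, to the Kullback-Leibler divergence, and to the Shannon entropy, for which $O(\sqrt{n/\varepsilon}+\log n/\varepsilon)$ queries suffice.

## I. Introduction

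A generative model is judged by how far its output distribution lies from a target, and $f$-divergences are a standard way to measure this. When the samplers for both distributions can be run coherently, a quantum computer can estimate such divergences with fewer calls than a classical one. This was shown for the total variation distance [2, 3], for the Kullback-Leibler divergence (KL) [4], and for the Pearson divergence ($\chi^2$) [1].

These algorithms place one estimation routine inside another. The inner routine estimates the probability of a sampled symbol, and the outer routine averages over symbols, so the two costs multiply. Later work on entropies has made the inner routine much cheaper [5–7], but the product $\sqrt n\cdot\varepsilon^{-1}$ has remained.

In this paper, we avoid that product by keeping coarse information about all the symbols in a single reference state. The resulting algorithm for $\chi^2$ is optimal, up to a constant factor, jointly in the alphabet size, the ratio bound and the precision. A second algorithm minimises the number of queries to $q$ alone.

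Section II introduces the divergences, the oracles and transducers. Section III reviews earlier bounds and presents the algorithm and the theorems. Section IV discusses what remains open. The proofs are in the Appendices.

## II. Background

### A. $f$-Divergences with Bounded Ratio

Throughout, $n\ge2$, $g\ge2$, and $p,q$ are distributions on $[n]$ satisfying
$$q_i\le g\,p_i\qquad\text{for all } i\in[n].\tag{1}$$
The bound $g$ is known and may depend on $n$. As in [1], we write an $f$-divergence in terms of its conjugate generator, $D_f(p\|q)=\sum_ip_if^*(q_i/p_i)$, omitting terms with $p_i=0$. The choice $f^*(u)=(u-1)^2$ gives
$$\chi^2(p\|q)=\sum_i\frac{q_i^2}{p_i}-1 .$$
To *estimate* a quantity within $\varepsilon$ means to achieve additive error at most $\varepsilon$ with probability at least $2/3$. Implied constants are absolute unless indicated.

### B. Oracle Access to Distributions

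In the *string model* of [1–4], $p_i$ is the frequency of $i$ in a string $O_p:[S]\to[n]$ of arbitrary length. A query maps $|s\rangle|0\rangle$ to $|s\rangle|O_p(s)\rangle$.

In the *purified model* [5], we are given unitaries on a finite-dimensional space $\mathcal H=\bigoplus_{i\in[n]}\mathcal H_i$ such that
$$U_p|0\rangle=\psi=\sum_i\psi_i,\qquad U_q|0\rangle=\varphi=\sum_i\varphi_i,$$
where $\psi_i,\varphi_i\in\mathcal H_i$, $\|\psi_i\|^2=p_i$ and $\|\varphi_i\|^2=q_i$. A query is a controlled use of one of these unitaries or its inverse.

Querying a string in uniform superposition gives purified access. We prove upper bounds in the purified model and lower bounds in the string model, so all our results hold in both.

### C. Transducers

A transducer [11, 12] performs a desired transformation with one oracle call, provided that its input is accompanied by an extra vector, the *catalyst*, which it returns unchanged. The catalyst never has to be prepared. Repeating the transducer a number of times proportional to the catalyst's squared norm performs the transformation approximately. Appendix A proves the version that we need.

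## III. Optimal Estimation of $f$-Divergences on Fault-Tolerant Quantum Computers

We start from the two known results under assumption (1). We state them in our notation, for $0<\varepsilon\le1$.

**Theorem 1** (Theorem 4.1, Li and Wu [4]). *$\mathrm{KL}(q\|p)$ can be estimated within $\varepsilon$ using $\widetilde O(\sqrt n\,g/\varepsilon^2)$ queries to $p$ and $\widetilde O(\sqrt n/\varepsilon^2)$ queries to $q$.*

**Theorem 2** (Theorem 5, Leadbeater et al. [1]). *$\chi^2(p\|q)$ can be estimated within $\varepsilon$ using $\widetilde O(\sqrt n\,g^2/\varepsilon^2)$ queries to $p$ and $\widetilde O(\sqrt n\,g/\varepsilon^2)$ queries to $q$.*

We know of no later improvement of Theorem 2. The closest progress concerns functionals of one distribution. For the Shannon entropy, the upper bound was lowered to $\widetilde O(\sqrt n/\varepsilon^{3/2})$ in [5] and to $\widetilde O(\sqrt n/\varepsilon)$ in [6], and [7] gives a general multi-level framework. For Tsallis entropies, [8] gains at high precision by first learning the whole distribution, at a cost of at least $n$ queries.

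Our approach can be described informally as follows. Put
$$a_i=g\,p_i,\qquad b_i=q_i,\qquad r_i=b_i/a_i\in[0,1],$$
with $r_i=0$ if $a_i=0$. Define $\phi_a(t)=\sqrt2\,a\,e^{-at}$ in $L^2(0,\infty)$ and $e_r(t)=e^{-|t-r|}$ in $L^2(\mathbb R)$. For inputs $x,y$, each of which is a pair of oracles, set
$$\Phi_x=\bigoplus_{i}\phi_{a_i}\otimes e_{r_i},\qquad K_k(x,y)=\exp\big(-k\|\Phi_x-\Phi_y\|^2\big).\tag{2}$$
Reference states with overlaps $K_k$ can be prepared with about $\sqrt{nk}$ queries to $q$. While such a state is held, the phase $e^{\mathrm itF}$ for $F=(1+\chi^2)/(2g)$ can be applied with about $t(1+\sqrt{n/k})$ further queries. These costs add, and both are multiplied by $\sqrt g$ for the oracle $p$. Taking $k$ and $t$ of order $g/\varepsilon$ leads to the following algorithm.

> **Algorithm 1.** Estimation of $\chi^2(p\|q)$.
>
> **Set** $\eta=\varepsilon/(2g)$ and $F=(1+\chi^2)/(2g)$. Choose $k$ and $M$ of order $1/\eta$.
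>
> 1. From $K_k$, construct the transducer of Lemma 1 for the state $M^{-1/2}\sum_{l<M}e^{\mathrm ilF}|l\rangle$. This step makes no queries.
> 2. Iterate the transducer, making $O(T)$ queries to $q$ and $O(\sqrt g\,T)$ queries to $p$, where $T=\sqrt{n/\eta}+1/\eta$.
> 3. Measure in the Fourier basis to obtain an estimate $\hat F$. Output $2g\hat F-1$.

Part (a) of the next theorem gives the cost of Algorithm 1. Part (b) uses copies of $\varphi$ as the reference state instead. The proof is in Appendix B.

**Theorem 3.** *Assume (1) and $0<\varepsilon\le g$. Then $\chi^2(p\|q)$ can be estimated within $\varepsilon$ using either*

*(a) $O\big(g\sqrt{n/\varepsilon}+g^{3/2}/\varepsilon\big)$ queries to $p$ and $O\big(\sqrt{ng/\varepsilon}+g/\varepsilon\big)$ queries to $q$, or*

*(b) $O\big(\sqrt n\,g^{3/2}/\varepsilon\big)$ queries to $p$ and $O\big(n^{1/3}(g/\varepsilon)^{2/3}+g/\varepsilon\big)$ queries to $q$.*

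Each part improves both counts in Theorem 2. The count for $p$ in (a) and the count for $q$ in (b) are optimal, as we prove in Appendix C.

**Theorem 4.** *There is a constant $c>0$ such that, for $0<\varepsilon\le cg$, every algorithm that estimates $\chi^2(p\|q)$ within $\varepsilon$ under (1) makes, in the worst case,*
$$\Omega\big(g\sqrt{n/\varepsilon}+g^{3/2}/\varepsilon\big)\ \text{queries to }p\quad\text{and}\quad\Omega\big(n^{1/3}(g/\varepsilon)^{2/3}+g/\varepsilon\big)\ \text{queries to }q.$$
*Each bound holds even if the other distribution is known. In particular, the total query complexity is*
$$\Theta\big(g\sqrt{n/\varepsilon}+g^{3/2}/\varepsilon\big).$$

For comparison, in the parameter range of [10, Theorem 4], a classical estimator needs of order $ng^2/(\varepsilon\log n)+g^3/\varepsilon^2$ samples from $p$. Apart from the logarithm, the speedup is therefore quadratic in all three parameters.

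Several ingredients have precedents. Square-root dependence on both size and precision occurs in junta and union size testing [13, 14]. Storing samples to detect collisions, as in part (b), goes back to [15] and gives similar exponents for uniformity testing [16] and Rényi entropy [17]. Our lower bound for $p$ matches low Fourier modes of two product priors, an idea used in [14] for product rotations. We apply it to image size testing, for which [18] proved a bound of $\widetilde\Omega(\sqrt n)$.

The method also covers other functionals, as shown in Appendix D.

**Theorem 5.** *Assume (1).*

*(a) Let $f^*\in C^3[0,g]$ and $C_f=\max_{j=1,2,3}g^{j-1}\|(f^*)^{(j)}\|_\infty$. For $0<\varepsilon\le C_f$, put $T=\sqrt{nC_f/\varepsilon}+C_f/\varepsilon$. Then $D_f(p\|q)$ can be estimated within $\varepsilon$ using $O(\sqrt g\,T)$ queries to $p$ and $O(T)$ queries to $q$.*

*(b) For $0<\varepsilon\le1$, $\mathrm{KL}(q\|p)$ can be estimated within $\varepsilon$ using $O(\sqrt{ng/\varepsilon}+\sqrt g/\varepsilon)$ queries to $p$ and $O(\sqrt{n/\varepsilon}+\log g/\varepsilon)$ queries to $q$.*

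*(c) For $0<\varepsilon\le1$, the Shannon entropy of any distribution on $[n]$ can be estimated within $\varepsilon$ using $O(\sqrt{n/\varepsilon}+\log n/\varepsilon)$ queries.*

Part (a) includes the higher-order Pearson (Vajda) divergences $f^*(u)=(u-1)^m$, for integers $m\ge2$, with $C_f=O_m(g^{m-1})$. This extension was proposed in [1]. Part (b) improves Theorem 1. Part (c) is within a factor $O(\sqrt{\log n})$ of the lower bound in [9, Theorem 2.6].

Part (c) contradicts the lower bound $\Omega(\sqrt n/\varepsilon)$ stated in [6, Theorem 6]. The argument there charges $\Omega(1/\varepsilon)$ queries for computing the Hamming weight of each of $n$ strings of length $\Theta(1/\varepsilon)$. However, those strings have constant average weight, and a constant weight can be computed with $O(1/\sqrt\varepsilon)$ queries.

## IV. Discussion

We have determined, up to constants, the total number of queries needed to estimate $\chi^2$, and the least number needed to each oracle. One algorithm attains both minima when $\varepsilon\le g/n$, and the other does so when $\varepsilon=\Theta(g)$. We do not know whether both minima can be attained together between these regimes.

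Our bounds concern queries only. The input-independent unitary in Algorithm 1 is specified through a Gram matrix, and we do not bound its gate complexity. Finding an efficient circuit for it is a natural next step.

## Appendix A: From Kernels to Algorithms

We may assume that the set $X$ of inputs is finite. Indeed, the pairs of unitaries satisfying (1) form a compact set, on which all our functionals are continuous. Our query bounds do not depend on $X$. Hence an algorithm with error $\eta/2$ and success probability $3/4$ on a sufficiently fine finite net has error $\eta$ and success probability $2/3$ everywhere.

A *kernel* is a function $E:X\times X\to\mathbb C$, and $E^*(x,y)=\overline{E(y,x)}$. Plain symbols such as $p_i,\psi$ refer to $x$, and symbols with a tilde refer to $y$. We say that $E$ has *$p$-cost* at most $L$ if $E=A+A^*$, where
$$A(x,y)=\langle u_x|(\psi-\tilde\psi)\otimes v_y\rangle,\qquad\max_x\|u_x\|\cdot\max_y\|v_y\|\le L.\tag{3}$$
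Here $v_y$ lies in an auxiliary Hilbert space $\mathcal W$, and $u_x\in\mathcal H\otimes\mathcal W$. The *$q$-cost* is defined with $\varphi$ in place of $\psi$. A sum of a kernel of $p$-cost at most $L_p$ and a kernel of $q$-cost at most $L_q$ is said to have *cost* $(L_p,L_q)$.

By rescaling, we may assume that $\|u_x\|^2,\|v_y\|^2\le L$. By projecting onto the span of the $v_y$, we may assume that $\dim\mathcal W\le|X|$. Costs obey the following rules.

- They are subadditive, by taking direct sums. Multiplying a kernel by a real number $\lambda$ multiplies its cost by $|\lambda|$.
- Cost bounds pass to limits, by compactness. Subadditivity therefore extends to integrals.
- For real $F$ and $t$, multiplication by $e^{\mathrm it(F(y)-F(x))}$ preserves cost, since the phases can be absorbed into $u_x$ and $v_y$.

**Lemma 1.** *Let $F:X\to[-\Lambda,\Lambda]$ and $0<\eta\le\Lambda$. Suppose that, for some kernel $K$, the kernel $1-K$ has cost $(\alpha_p,\alpha_q)$ and the kernel $\mathrm i(F(x)-F(y))K(x,y)$ has cost $(\beta_p,\beta_q)$. Then $F$ can be estimated within $\eta$, with success probability at least $3/4$, using $O(1+\alpha_j+\beta_j/\eta)$ queries to each oracle $j\in\{p,q\}$.*

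*Proof.* The second and third steps follow the transducer construction of [11, 12].

*The target state.* Let $M=\lceil2\pi\Lambda/\eta\rceil$ and
$$\tau_x=M^{-1/2}\sum_{l=0}^{M-1}e^{\mathrm ilF(x)/\Lambda}|l\rangle .$$
Measuring $\tau_x$ in the Fourier basis gives $F(x)/\Lambda$ within $2\pi/M$, with probability at least $8/\pi^2$ [19]. With $d=F(y)-F(x)$, we have
$$1-e^{\mathrm itd}=(1-K)-e^{\mathrm itd}(1-K)+\int_0^te^{\mathrm isd}\;\mathrm i\,(F(x)-F(y))K\,ds .$$
Averaging over the values $t=l/\Lambda\le2\pi/\eta$ shows that $1-\langle\tau_x|\tau_y\rangle$ has cost $(L_p,L_q)$, where $L_j=2\alpha_j+2\pi\beta_j/\eta$.

*The transducer.* Adjoin a unit vector $\bot$ orthogonal to $\mathcal H$. Let $R_x$ exchange $\bot$ and $\psi$ and fix their orthogonal complement. It is obtained by conjugating the exchange of $\bot$ and $|0\rangle$ by $1\oplus U_p$, so it costs two queries.

For families of vectors, write $[\zeta,\zeta'](x,y)=\langle\zeta_x|(I-R_xR_y)|\zeta'_y\rangle$, where $R$ acts as the identity on $\mathcal W$. Since $R_x^2=I$, we have $[R\zeta,R\zeta]=-[\zeta,\zeta]$. Given (3), put $\zeta_x=R_xu_x$ and $\zeta'_x=\bot\otimes v_x$. Then $[\zeta,\zeta']=A$ and $[\zeta',\zeta]=A^*$. Consequently
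$$\xi_x=2^{-1/2}\big((\zeta_x+\zeta_x')\oplus R_x(\zeta_x-\zeta_x')\big)$$
satisfies $[\xi,\xi]=A+A^*$ and $\|\xi_x\|^2\le2L$.

Doing this for both oracles gives vectors with $\|\xi^j_x\|^2\le2L_j$ and
$$1-\langle\tau_x|\tau_y\rangle=\sum_{j\in\{p,q\}}\langle\xi_x^j|(I-R^j_xR^j_y)|\xi_y^j\rangle .$$
This says that the two families below have the same Gram matrix. Hence there is a unitary $\mathcal T$, independent of $x$, with
$$\mathcal T:\ |0\rangle\oplus R_x^p\xi_x^p\oplus R_x^q\xi_x^q\ \longmapsto\ \tau_x\oplus\xi_x^p\oplus\xi_x^q .$$

*The iteration.* Let $N_j$ be the least power of two that is at least $\max\{1,10^6L_j\}$. By symmetry, assume that $N:=N_p=DN_q$ for an integer $D$. Work in the direct sum of $N$ output slots, one $p$-slot and $D$ $q$-slots. For $l=0,\dots,N-1$, do the following.

1. Apply $R_x^p$ to the $p$-slot.
2. If $D$ divides $l$, apply $R_x^q$ to all the $q$-slots. This is a single controlled use of $R_x^q$.
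3. Apply $\mathcal T$ to output slot $l$, the $p$-slot, and $q$-slot $l\bmod D$.

This circuit makes $2N_j$ queries to oracle $j$, and it maps
$$N^{-1/2}\big(|0\rangle^{\oplus N}\oplus\xi_x^p\oplus(\xi_x^q)^{\oplus D}\big)\ \longmapsto\ N^{-1/2}\big(\tau_x^{\oplus N}\oplus\xi_x^p\oplus(\xi_x^q)^{\oplus D}\big).$$
The part outside the output slots has squared norm at most $2L_p/N_p+2L_q/N_q\le4\cdot10^{-6}$. If we start without that part, we therefore end within distance $0.004$ of $N^{-1/2}\tau_x^{\oplus N}$. The Fourier measurement then succeeds with probability above $3/4$. ∎

Next, let $\Phi_x$ be any vectors in a real Hilbert space, and let $K_s=\exp(-s\|\Phi_x-\Phi_y\|^2)$ for $s>0$. We say that a real kernel $\gamma$ has *slope* $w$ at $x$ if
$$\gamma(x,y)=\gamma(x,x)+\langle w,\Phi_y-\Phi_x\rangle\qquad\text{for all }y .$$

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_n$ be real kernels that are all antisymmetric, in which case put $\sigma=1$, or all symmetric, in which case put $\sigma=\mathrm i$. Suppose that $\gamma_i$ has slope $w_{x,i}$ at $x$ whenever $p_i>0$, and that for all $x$,*
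$$\sum_{i:p_i>0}p_i\gamma_i(x,x)^2\le V,\qquad\sum_{i:p_i>0}p_i\|w_{x,i}\|^2\le W .$$
*Then $\sigma K_s\sum_i(p_i-\tilde p_i)\gamma_i$ has $p$-cost at most $\sqrt{V+W/(2s)}$. The same holds with $q$ in place of $p$.*

*Proof.* We use the classical Fourier representation of the Gaussian kernel. Let $Z$ be a standard Gaussian vector in the span of the $\Phi_x$ and the $w_{x,i}$. In the $L^2$ space of $Z$, define
$$v_x=e^{\mathrm i\sqrt{2s}\langle Z,\Phi_x\rangle},\qquad u_{x,i}=\Big(\gamma_i(x,x)+\frac{\mathrm i\langle Z,w_{x,i}\rangle}{\sqrt{2s}}\Big)v_x .$$
Recall that $\mathbb E\,e^{\mathrm i\langle Z,d\rangle}=e^{-\|d\|^2/2}$ and $\mathbb E\,\langle Z,w\rangle e^{\mathrm i\langle Z,d\rangle}=\mathrm i\langle w,d\rangle e^{-\|d\|^2/2}$. It follows that
$$\langle u_{x,i}|v_y\rangle=\gamma_i(x,y)K_s(x,y),\qquad\|u_{x,i}\|^2=\gamma_i(x,x)^2+\frac{\|w_{x,i}\|^2}{2s}.$$

Take $u_x=\bar\sigma\sum_{i:p_i>0}\psi_i\otimes u_{x,i}$. Then $\|u_x\|^2\le V+W/(2s)$ and $\|v_y\|=1$, and the kernel in (3) is
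$$A=\sigma K_s\sum_i\big(p_i-\langle\psi_i|\tilde\psi_i\rangle\big)\gamma_i .$$
In both cases $(\sigma\gamma_i)^*=-\sigma\gamma_i$, so $A^*=-\sigma K_s\sum_i(\tilde p_i-\langle\psi_i|\tilde\psi_i\rangle)\gamma_i$. The overlaps cancel in $A+A^*$, which proves the claim. ∎

## Appendix B: Proof of Theorem 3

### 1. Part (a)

We prove a more general statement. Part (a) is the case $h(r)=r^2/2$ and $\eta=\varepsilon/(2g)$, for which $F=(1+\chi^2)/(2g)$.

**Proposition 1.** *Let $h\in C^3[0,1]$ satisfy $h(0)=0$ and $|h'|,|h''|,|h'''|\le1$. Let $0<\eta\le1$ and $T=\sqrt{n/\eta}+1/\eta$. Then $F=\sum_ia_ih(r_i)$ can be estimated within $\eta$ using $O(\sqrt g\,T)$ queries to $p$ and $O(T)$ queries to $q$.*

*Proof.* Note that $|F|\le\sum_ia_ir_i=1$. We use the vectors in (2), and write $\Delta=\|\Phi_x-\Phi_y\|^2$. Direct integration gives
$$\|\phi_a\|^2=a,\qquad\langle\phi_a,\phi_{\tilde a}\rangle=\frac{2a\tilde a}{a+\tilde a},\qquad\langle e_r,e_{\tilde r}\rangle=\kappa(r-\tilde r),$$
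where $\kappa(u)=(1+|u|)e^{-|u|}$.

Fix a symbol and drop its index. Put $\omega=\tilde a/(a+\tilde a)$, with $\omega=1/2$ if $a=\tilde a=0$. Since $b=ar$ and $\tilde b=\tilde a\tilde r$,
$$(a+\tilde a)(r-\tilde r)=2(b-\tilde b)-(r+\tilde r)(a-\tilde a).\tag{4}$$

*Step 1: kernels with small slope.* Call $\lambda\in C^1[0,1]$ *tame* if $|\lambda|$, $|\lambda'|$ and the Lipschitz constant of $\lambda'$ are $O(1)$. Extend such a function affinely outside $[0,1]$, and multiply it by a fixed smooth cutoff that equals one on $[0,1]$. Since $\frac12e^{-|t|}$ is the Green's function of $1-d^2/dt^2$, for $\tilde r\in[0,1]$ we have
$$\lambda(\tilde r)=\big\langle\tfrac12(\lambda-\lambda''),e_{\tilde r}\big\rangle,\qquad\|\lambda-\lambda''\|_{L^2(\mathbb R)}=O(1).\tag{5}$$
Also, for every $c>0$,
$$\frac{\tilde a}{c+\tilde a}=\Big\langle\frac{e^{-ct}}{\sqrt2},\phi_{\tilde a}\Big\rangle,\qquad\frac{c\,\tilde a}{(c+\tilde a)^2}=\Big\langle\frac{ct\,e^{-ct}}{\sqrt2},\phi_{\tilde a}\Big\rangle.\tag{6}$$
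The vectors paired with $\phi_{\tilde a}$ here have squared norms $1/(4c)$ and $1/(8c)$.

Now consider a kernel of the form
$$\lambda_0+\omega\,\lambda_1(\tilde r)+\omega(1-\omega)\,\lambda_2(\tilde r),\tag{7}$$
where the number $\lambda_0$ and the tame functions $\lambda_1,\lambda_2$ may depend on $x$. If $a>0$, then tensoring (5) with (6) at $c=a$ shows that this kernel has a slope at $x$ of squared norm $O(1/a)$.

*Step 2: the cost of $1-K_k$.* Write $1-\kappa(u)=u\,\nu(u)$, where $\nu(u)=-\int_0^1\kappa'(\theta u)\,d\theta$. The function $\kappa'(u)=-ue^{-|u|}$ is odd and has a bounded Lipschitz derivative, so the same holds for $\nu$. By (4), the contribution of our symbol to $\Delta$ is
$$\frac{(a-\tilde a)^2}{a+\tilde a}+\frac{4a\tilde a}{a+\tilde a}\big(1-\kappa(r-\tilde r)\big)=(a-\tilde a)\,\delta^a+(b-\tilde b)\,\delta^b,$$
where
$$\delta^a=1-2\omega-4\omega(1-\omega)(r+\tilde r)\,\nu(r-\tilde r),\qquad\delta^b=8\omega(1-\omega)\,\nu(r-\tilde r).$$
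Both kernels are antisymmetric and of the form (7).

Since $a-\tilde a=g(p-\tilde p)$, we apply Lemma 2 to the kernels $g\delta_i^a$ for $p$, and to $\delta_i^b$ for $q$. In both cases $V=0$, and the bounds on the slopes are
$$W_p=O\Big(\max_x\sum_{i:p_i>0}\frac{p_ig^2}{a_i}\Big)=O(gn),\qquad W_q=O\Big(\max_x\sum_{i:q_i>0}\frac{q_i}{a_i}\Big)=O(n).\tag{8}$$
Thus $\Delta K_s$ has cost $O(\sqrt{n/s})\cdot(\sqrt g,1)$. It follows that
$$1-K_k=\int_0^k\Delta K_s\,ds\quad\text{has cost}\quad O(\sqrt{nk})\cdot(\sqrt g,1).\tag{9}$$

*Step 3: the cost of the phase.* Let $H=\int_0^1h'((1-\theta)r+\theta\tilde r)\,d\theta$, so that $h(r)-h(\tilde r)=(r-\tilde r)H$. The function $H$ is symmetric, and it is tame in $\tilde r$. Expanding the right-hand side verifies the identity
$$ah(r)-\tilde ah(\tilde r)=(a-\tilde a)\big[(1-\omega)h(r)+\omega h(\tilde r)\big]+2\omega(1-\omega)(a+\tilde a)\big(h(r)-h(\tilde r)\big).$$
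By (4), this equals $(a-\tilde a)\gamma^a+(b-\tilde b)\gamma^b$, where
$$\gamma^a=(1-\omega)h(r)+\omega h(\tilde r)-2\omega(1-\omega)(r+\tilde r)H,\qquad\gamma^b=4\omega(1-\omega)H .$$
These kernels are symmetric and of the form (7), so (8) holds again.

At $y=x$, we have $|\gamma^b|=|h'(r)|\le1$ and $|\gamma^a|=|h(r)-rh'(r)|\le2r$. We may therefore take $V_q=1$. We may also take $V_p=4g$, because
$$\sum_ip_i(2gr_i)^2=4g\sum_ia_ir_i^2\le4g\sum_ib_i=4g .$$
By Lemma 2,
$$\mathrm i(F(x)-F(y))K_k\quad\text{has cost}\quad O\big(1+\sqrt{n/k}\big)\cdot(\sqrt g,1).\tag{10}$$

Lemma 1, applied to (9) and (10) with $k=1/\eta$, completes the proof. ∎

### 2. Part (b)

We must estimate $F=1+\chi^2\in[1,g]$ using $O(\sqrt n\,g^{3/2}/\varepsilon)$ queries to $p$ and $O(n^{1/3}(g/\varepsilon)^{2/3}+g/\varepsilon)$ queries to $q$.

*Proof.* Put $z_i=\langle\varphi_i|\tilde\varphi_i\rangle$ and $z=\langle\varphi|\tilde\varphi\rangle$, and take $K=z^k$ for an integer $k\ge1$. The kernel
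$$(1-z)z^j=\langle\varphi\otimes\varphi^{\otimes j}|(\varphi-\tilde\varphi)\otimes\tilde\varphi^{\otimes j}\rangle$$
equals its own adjoint, so it has $q$-cost at most $1/2$. Summing over $j<k$ shows that $1-K$ has cost $(0,k/2)$.

Let $\pi_i=1/p_i$, with $\pi_i=0$ if $p_i=0$. By (1), $z_i=0$ whenever $p_i\tilde p_i=0$. Hence
$$F(x)-F(y)=\sum_i\Big[\pi_i(q_i^2-z_i^2)-\tilde\pi_i(\tilde q_i^2-z_i^2)-(p_i-\tilde p_i)\pi_i\tilde\pi_iz_i^2\Big].$$
Consequently $\mathrm i(F(x)-F(y))K=A_p+A_p^*+A_q+A_q^*$, where
$$A_p=-\mathrm iK\sum_i\big(p_i-\langle\psi_i|\tilde\psi_i\rangle\big)\pi_i\tilde\pi_iz_i^2,\qquad A_q=\mathrm iK\sum_i\pi_i(q_i-z_i)(q_i+z_i).$$

The kernel $A_p$ has the form (3) with
$$u_x=\mathrm i\sum_i\pi_i\,\psi_i\otimes\varphi_i^{\otimes2}\otimes\varphi^{\otimes k},\qquad v_y=\sum_i\tilde\pi_i\,\tilde\varphi_i^{\otimes2}\otimes\tilde\varphi^{\otimes k}.$$
Here $\|u_x\|^2=F(x)\le g$ and $\|v_y\|^2\le ng^2$. So we may take $\beta_p=\sqrt n\,g^{3/2}$.

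Let $\Pi$ be the projector onto the symmetric subspace of $\mathcal H^{\otimes(k+1)}$. The kernel $A_q$ has the form (3), for the oracle $q$, with
$$u_x=-\mathrm i\sum_i\pi_i\,\varphi_i\otimes\Big(q_i\varphi^{\otimes k}\oplus\Pi(\varphi_i\otimes\varphi^{\otimes k})\Big),\qquad v_y=\tilde\varphi^{\otimes k}\oplus\tilde\varphi^{\otimes(k+1)}.$$
Since $\|\Pi(\varphi_i\otimes\varphi^{\otimes k})\|^2=(q_i+kq_i^2)/(k+1)$, we get
$$\|u_x\|^2\le\sum_i\pi_i^2q_i\big(2q_i^2+q_i/k\big)\le2g^2+ng^2/k .$$
Also $\|v_y\|^2=2$, so $\beta_q=O(g+g\sqrt{n/k})$. Lemma 1, with $\eta=\varepsilon$ and $k=\lceil n^{1/3}(g/\varepsilon)^{2/3}\rceil$, gives both bounds. ∎

## Appendix C: Proof of Theorem 4

We split the alphabet into about $g/\varepsilon$ blocks and place a hard decision problem in each. The first lemma is the usual direct-sum property of the adversary bound, adapted to estimation.

**Lemma 3.** *Let $\mathcal Y,\mathcal N$ be disjoint sets of strings of equal length over a finite alphabet, and let $Q$ be the bounded-error quantum query complexity of distinguishing them. Let $G$ be a real function with $|G(x)-G(y)|>2\varepsilon$ for all $x\in\mathcal Y$ and $y\in\mathcal N$. Then estimating $\sum_{j=1}^BG(x^{(j)})$ within $\varepsilon$, for $x^{(1)},\dots,x^{(B)}\in\mathcal Y\cup\mathcal N$, requires $\Omega(BQ)$ queries.*

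*Proof.* Let $D_t[x,y]$ indicate that $x_t\ne y_t$, and let $\circ$ denote the entrywise product. The general adversary bound is tight [20]. Thus there is a real symmetric matrix $\Gamma$, supported on pairs with one string from each set, such that $\|\Gamma\circ D_t\|\le1$ for all $t$ and $\|\Gamma\|=\Omega(Q)$. Changing its sign if necessary, assume that $\|\Gamma\|$ is an eigenvalue.

Put $\Gamma_B=\sum_jI^{\otimes(j-1)}\otimes\Gamma\otimes I^{\otimes(B-j)}$. It has a real unit eigenvector $v$ with eigenvalue $\|\Gamma_B\|=B\|\Gamma\|$. Masking by a position in block $j$ removes every term except the $j$th, so each masked matrix has norm at most one.

Let $\Psi_x$ be the algorithm's state on the $B$-tuple $x$. The quantity
$$\sum_{x,y}\Gamma_B[x,y]\,v_xv_y\,\langle\Psi_x|\Psi_y\rangle$$
is initially $\|\Gamma_B\|$. One query changes it by at most twice the largest masked norm [21], and so by at most $2$.

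By taking a median of constantly many runs, assume that the failure probability is at most $1/100$. Split the final state as $\Psi_x^++\Psi_x^-$ according to whether the output is correct, so that $\|\Psi_x^-\|\le1/10$. If $\Gamma_B[x,y]\ne0$, no output is correct for both $x$ and $y$. For such pairs,
$$\langle\Psi_x|\Psi_y\rangle=\langle\Psi_x^-|\Psi_y\rangle+\langle\Psi_x^+|\Psi_y^-\rangle .$$
Each of the two resulting sums is a matrix element of $\Gamma_B\otimes I$ between vectors of norms at most $1/10$ and $1$. The final value is therefore at most $\|\Gamma_B\|/5$, and $\Omega(\|\Gamma_B\|)$ queries are needed. ∎

**Lemma 4.** *There are constants $m_0,C_0\ge2$ such that, for $m\ge m_0$ and all sufficiently large $L$, it takes $\Omega(\sqrt{gm})$ queries to distinguish the following subsets of $\{0,1,\dots,m\}^L$:*

- *$\mathcal Y$: at least $m/4$ of the symbols $1,\dots,m$ do not occur;*
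- *$\mathcal N$: each of the symbols $1,\dots,m$ has frequency at least $1/(C_0gm)$.*

*Proof.* We first construct two priors. Let $w(u)=\big(\sin(\pi u/8)/(\pi u/8)\big)^4$, which is entire of exponential type $\pi/2$. Suppose that $J$ is entire, has exponential type less than $\pi/2$, and is bounded on $\mathbb R$. Then $wJ$ decays as $O(u^{-4})$ on $\mathbb R$. By the Paley-Wiener theorem, its Fourier transform vanishes at all odd multiples of $\pi$. Poisson summation gives
$$\sum_{j\in\mathbb Z}(-1)^jw(j)J(j)=0.\tag{11}$$
Similarly, $\sum_jw(j)=\int w=16/3$. By (11) with $J=1$, the weights $\frac38w(j)$ define a probability measure $\mu_0$ on the even integers and a probability measure $\mu_1$ on the odd integers. We have $\mu_0(0)=3/8$, and $\mu_1$ has a finite second moment $\rho\ge1$. Put $R=\sqrt{20\rho gm}$ and $C_0=40\rho$.

Consider a $T$-query algorithm that accepts $\mathcal Y$ and rejects $\mathcal N$, each with probability at least $2/3$. Run it on a string with independent entries, equal to $i\in[m]$ with probability $s_i$ and to $0$ otherwise. By the polynomial method [22], its acceptance probability is a polynomial $P(s)$ of degree at most $2T$. For $y\in\mathbb R^m$, substitute
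$$s_i(y)=y_i^2\,\frac{\sin^2(\|y\|/R)}{\|y\|^2},\qquad s(0)=0 .$$
These numbers are nonnegative and sum to at most one, so $P(s(y))\in[0,1]$ on all of $\mathbb R^m$.

The function $\sin^2(\sqrt u/R)/u$ is entire in $u$, with modulus at most $R^{-2}e^{2\sqrt{|u|}/R}$. Hence $P(s(y))$ is entire of exponential type at most $4T/R$ in each coordinate of $y$, when the others are fixed and real. Suppose that $T<\pi R/8$. Applying (11) to one coordinate at a time gives
$$\mathbb E_{y\sim\mu_0^m}P(s(y))=\mathbb E_{y\sim\mu_1^m}P(s(y)).\tag{12}$$

Under $\mu_0^m$, at least $m/4$ coordinates vanish with probability at least $0.9$, provided that $m_0$ is large enough. The string then lies in $\mathcal Y$. So the left side of (12) is at least $0.6$.

Under $\mu_1^m$, every $|y_i|\ge1$, and Markov's inequality gives $\|y\|\le R$ with probability at least $0.95$. On this event, $s_i\ge\sin^2(1)/R^2>0.7/R^2$ for all $i$. For large $L$, it follows that with overall probability at least $0.9$ all the frequencies are at least $1/(2R^2)=1/(C_0gm)$. So the right side of (12) is at most $0.4$.

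This contradiction shows that $T\ge\pi R/8$. ∎

*Proof of Theorem 4.* Rounding $g$ down and increasing $\varepsilon$ slightly only makes the problem easier, and changes the bounds by constant factors. We may therefore assume that $g$ is an integer and $\varepsilon$ is rational. All probabilities below are then rational, so they are realised by strings.

*The terms independent of $n$.* For rational $0<s_0<s_1\le7/8$, distinguishing binary strings with frequencies $s_0$ and $s_1$ takes $\Omega(\sqrt{s_0}/(s_1-s_0))$ queries [23]. Assume that $\varepsilon\le g/40$.

First let $q=(1,0)$ and $p=(s,1-s)$, so that $\chi^2=1/s-1$. The values $s_0=1/g$ and $s_1=1/(g-3\varepsilon)$ satisfy (1), and their divergences differ by $3\varepsilon$. Since $s_1-s_0\le4\varepsilon/g^2$, we need $\Omega(g^{3/2}/\varepsilon)$ queries to $p$.

Next let $p=(1/g,1-1/g)$ and $q=(s,1-s)$, so that $\chi^2=\frac{g^2}{g-1}(s-1/g)^2$. The values $s_0=3/4$ and $s_1=3/4+5\varepsilon/g$ satisfy (1), and their divergences differ by at least $5\varepsilon/2$. So we need $\Omega(g/\varepsilon)$ queries to $q$.

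*The blocks.* Fix a positive rational constant $\theta\le1/(32C_0)$. Put $B=\lfloor\theta g/(20\varepsilon)\rfloor$, which is at least one if $c$ is small enough. Let $m$ be the largest even integer not exceeding $(n-2)/B$.

If $m<m_0$, then $n=O(g/\varepsilon)$, and the two bounds just proved already imply the claimed ones. Otherwise, put $N=Bm=\Theta(n)$. We use the symbols $(j,i)\in[B]\times[m]$ and two further symbols $\star$ and $\diamond$. Write $\mathrm{fr}_i(x)$ for the frequency of $i$ in a string $x$.

*Queries to $p$.* Let $x^{(1)},\dots,x^{(B)}$ be instances of the problem in Lemma 4. Set
$$q_{(j,i)}=\frac\theta N,\qquad q_\star=1-\theta,\qquad p_{(j,i)}=\frac\theta{gN}+\frac{\mathrm{fr}_i(x^{(j)})}{4B},\qquad p_\star=\frac12,$$
and put the remaining mass of $p$ on $\diamond$. Then (1) holds and $q$ is fixed. We realise $p$ by a string in which one quarter consists of relabelled copies of the $x^{(j)}$, with $0$ read as $\diamond$, and the rest is fixed. A query to this string costs $O(1)$ queries to the instances.

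Up to an additive constant, $\chi^2=\sum_jG(x^{(j)})$, where $G(x^{(j)})=\sum_iq_{(j,i)}^2/p_{(j,i)}$. On $\mathcal Y$, we have $G\ge\theta g/(4B)$. On $\mathcal N$, we have $G\le4C_0\theta^2g/B\le\theta g/(8B)$. The gap is at least $\theta g/(8B)>2\varepsilon$. By Lemmas 3 and 4, the number of queries to $p$ is
$$\Omega(B\sqrt{gm})=\Omega(\sqrt{gBn})=\Omega\big(g\sqrt{n/\varepsilon}\big).$$

*Queries to $q$.* Now let each $x^{(j)}:[m]\to[m]$ be either one-to-one or two-to-one. Distinguishing these cases takes $\Omega(m^{1/3})$ queries [24]. Set
$$p_{(j,i)}=\frac1{gN},\qquad p_\star=1-\frac1g,\qquad q_{(j,i)}=\frac{\mathrm{fr}_i(x^{(j)})}{2B},\qquad q_\star=\frac12 .$$
Then (1) holds and $p$ is fixed. A block contributes $g/(4B)$ to $\chi^2$ in the first case and $g/(2B)$ in the second, so the gap exceeds $2\varepsilon$. By Lemma 3, the number of queries to $q$ is
$$\Omega(Bm^{1/3})=\Omega\big(n^{1/3}(g/\varepsilon)^{2/3}\big).$$

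The total complexity follows from the lower bound for $p$ and Theorem 3(a). ∎

## Appendix D: Proof of Theorem 5

*Part (a).* Apply Proposition 1 to $h(r)=(f^*(gr)-f^*(0))/(gC_f)$ with $\eta=\varepsilon/C_f$. This suffices because $D_f=f^*(0)+C_fF$.

*Part (b).* We have $\mathrm{KL}(q\|p)=\ln g+F$, where $F=\sum_ib_i\ln(b_i/a_i)\in[-\ln g,0]$. Enlarge $\Phi_x$ in (2) by the summand $\bigoplus_i\phi_{b_i}$. For each symbol, this adds $(b-\tilde b)^2/(b+\tilde b)$ to $\Delta$. The new coefficient of $b-\tilde b$ is $1-2\tilde b/(b+\tilde b)$, taken to be zero if $b=\tilde b=0$. It is antisymmetric, and by (6) it has a slope of squared norm $1/b$ when $b>0$. Thus (8) and (9) still hold.

Put $a_\theta=(1-\theta)a+\theta\tilde a$ and $b_\theta=(1-\theta)b+\theta\tilde b$. Integrating the gradient along this segment shows that one symbol contributes $(a-\tilde a)\gamma^a+(b-\tilde b)\gamma^b$ to $F(x)-F(y)$, where
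$$\gamma^a=-\int_0^1\frac{b_\theta}{a_\theta}\,d\theta,\qquad\gamma^b=\int_0^1(1+\ln b_\theta-\ln a_\theta)\,d\theta .$$
We set both kernels to zero if $b=\tilde b=0$. They are symmetric.

For $a>0$, let $c_\theta=(1-\theta)a/\theta$ and $\omega_\theta=\tilde a/(c_\theta+\tilde a)$. Then
$$\frac{b_\theta}{a_\theta}=r+\omega_\theta(\tilde r-r),\qquad\int_0^1\ln a_\theta\,d\theta=\ln a-1+\int_0^1\omega_\theta\,\frac{d\theta}\theta .$$
By (5) and (6), the product of $\omega_\theta$ and a tame function of $\tilde r$ has a slope of norm $O(c_\theta^{-1/2})$. Moreover, $\int_0^1c_\theta^{-1/2}\,d\theta/\theta=\pi/\sqrt a$. Hence $\gamma^a$ and $\int_0^1\ln a_\theta\,d\theta$ have slopes of squared norm $O(1/a)$. For $b>0$, the same calculation with the vectors $\phi_b$ gives $O(1/b)$ for $\int_0^1\ln b_\theta\,d\theta$. So again $W_p=O(gn)$ and $W_q=O(n)$.

At $y=x$, we have $\gamma^a=-r$, so we may take $V_p=g$. We also have $\gamma^b=1+\ln r$ when $b>0$. Since $\mathbb E_{i\sim q}[1/r_i]\le g$, Markov's inequality gives
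$$\Pr_{i\sim q}\big[\ln(1/r_i)>\ln g+u\big]\le e^{-u}.$$
As $\ln(1/r_i)\ge0$, it follows that $V_q=O(\log^2g)$. Lemmas 1 and 2, with $\eta=\varepsilon$ and $k=1/\varepsilon$, give the stated bounds.

*Part (c).* Repeat the proof of (b) for $F=\sum_iq_i\ln q_i$, using only $\Phi_x=\bigoplus_i\phi_{q_i}$ and $\gamma^b=\int_0^1(1+\ln b_\theta)\,d\theta$. Again $W_q=O(n)$. Since $\mathbb E_{i\sim q}[1/q_i]\le n$, we have $V_q=O(\log^2n)$. The number of queries is $O\big(\sqrt{nk}+(\log n+\sqrt{n/k})/\varepsilon\big)$, and we take $k=1/\varepsilon$. ∎
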